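\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eagg}{e_{\mathrm{agg}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Corrected Error Bound for\\ Differentially Private Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hawkins and Hale bounded the steady-state error of a differentially private formation controller in terms of the agents' privacy parameters and the algebraic connectivity of their network. This paper derives their bound from one scalar inequality, without Markov chains, covariance matrices, or Lyapunov equations. We assume three things that their proof uses and their statement omits: edge weights are at most one, agents add the minimum prescribed noise, and the algebraic connectivity determines the slowest mode. The bound is false if any one of these is simply dropped. With only the first two, our argument gives a corrected bound for every step size $\gamma<1/d_{\max}$, where $d_{\max}$ is the largest weighted degree. From it we deduce that the third assumption can be replaced by $\gamma d_{\max}\le 7/8$, and we show that the constant $7/8$ is best possible.
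\end{abstract}

\section{Introduction}
Agents that assemble a formation must tell their neighbors where they are, and these messages can reveal their trajectories. Differential privacy limits what is revealed by adding noise to each message~\cite{LP}. The noise also keeps the agents from settling into formation, so a designer needs to know how much error remains. The main theorem of Hawkins and Hale~\cite[Theorem~1]{HH} bounds this error using the privacy parameters and the algebraic connectivity $\lambda_2$ of the communication graph.

Errors of this kind have been computed exactly in several ways. Xiao, Boyd, and Kim~\cite{XBK} used the eigenvalues of the update matrix, and Jadbabaie and Olshevsky~\cite{JO} used hitting times of a Markov chain. The proof in~\cite{HH} checks that the protocol defines a suitable chain, applies the result of~\cite{JO}, and then applies an estimate for the Kemeny constant from~\cite{LL}. The simplest earlier route that we know to a bound of this form is in a later paper of Hawkins and Hale~\cite{HH2}. It derives a recursion for the error covariance, sums it as a matrix series, identifies the limit as the solution of a Lyapunov equation, and bounds its trace.

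In this paper we bound the error without computing the steady state. Each step of the protocol shrinks the mean-square error by a fixed factor and adds a bounded amount of noise, and the bound is the sum of the resulting geometric series. The only outside fact needed is the spectral theorem for symmetric matrices. For $N$ agents, the argument also replaces the factor $(N-1)^2$ of~\cite{HH} by $N^2/4$.

The ingredients are not new. Scalar mean-square recursions are standard in noisy averaging (see, e.g.,~\cite{NW}), the contraction factor is that of Xiao and Boyd~\cite{XB}, and our noise estimate is Popoviciu's variance inequality~\cite{Pop}, whose one-line proof we include. The projected error dynamics appear in~\cite{JO,HH2}, and our identity~\eqref{eq:energy} is the trace of the covariance recursion given there. The simplification comes from estimating after a single step, so that the matrix recursion is never formed or solved.

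The theorem of~\cite{HH} cannot be proved exactly as printed, because in that form it is false. Its proof uses three unstated conditions: weights at most one, minimum noise, and a spectral condition on the step size. Our short proof covers every case in which these hold, and it gives a corrected bound when the spectral condition fails. A separate argument shows that the spectral condition can be replaced by $\gamma d_{\max}\le 7/8$, where $\gamma$ is the step size and $d_{\max}$ is the largest weighted degree. The cycle on four nodes violates the printed bound whenever $7/8<\gamma d_{\max}<1$.

Section~II fixes notation, and Section~III describes the protocol and the bound. Section~IV contains the proof. Section~V treats large step sizes, and Section~VI concludes.

\section{Background and Preliminaries}
This section collects the few facts about graphs and privacy that are used later.

\subsection{Graph Theory Background}
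Throughout, $\mathcal G$ is a connected, undirected, simple graph on $N\ge2$ nodes. Edges have weights $w_{ij}=w_{ji}>0$, and $w_{ij}=0$ for all other pairs. Let $a_j$ be column $j$ of the adjacency matrix $A=(w_{ij})$, let $d_i=\sum_j w_{ij}$, and let $d_{\max}=\max_i d_i$. The Laplacian $L=\operatorname{diag}(d_1,\dots,d_N)-A$ satisfies
\begin{equation}\label{eq:form}
x^TLx=\sum_{i<j}w_{ij}(x_i-x_j)^2\le 2d_{\max}\|x\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. By connectedness, the kernel of $L$ is spanned by the all-ones vector $\one$. Its eigenvalues therefore satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2d_{\max}$.

Fix $\gamma\in(0,1/d_{\max})$ and let $P=I-\gamma L$. The matrix $P$ commutes with the orthogonal projection $\Pi=I-\frac1N\one\one^T$ onto $\one^\perp$. It is symmetric, and its eigenvalues on $\one^\perp$ are $1-\gamma\lambda_2,\dots,1-\gamma\lambda_N$. Hence
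\begin{equation}\label{eq:rho}
\|Px\|\le\rho\|x\|\ \text{ for } x\perp\one,\qquad\text{where }\ \rho:=\max\{|1-\gamma\lambda_2|,\,|1-\gamma\lambda_N|\}<1.
\end{equation}

\subsection{Differential Privacy Background}
Agent $i$ has privacy parameters $\epsilon_i>0$ and $\delta_i\in(0,\frac12)$ and an adjacency parameter $b_i>0$. Let $K_\delta$ be the value that a standard normal variable exceeds with probability $\delta$, and put
\[
\kappa(\delta,\epsilon)=\frac{K_\delta+\sqrt{K_\delta^2+2\epsilon}}{2\epsilon}.
\]
The Gaussian mechanism adds independent $\mathcal N(0,\sigma_i^2)$ noise to each entry of a trajectory. If $\sigma_i\ge\kappa(\delta_i,\epsilon_i)b_i$, it is $(\epsilon_i,\delta_i)$-differentially private with respect to trajectories at $\ell_2$-distance at most $b_i$~\cite{LP}. This fact explains the choice of $\sigma_i$ and plays no other part below.

\section{Problem Formulation}
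We now recall the protocol of~\cite{HH} and state what is to be proved. As in that paper, we work with one coordinate of the agents' states, since the coordinates evolve separately.

Let $\bar x_i(k)$ be agent $i$'s state at time $k$ minus its position in the desired formation, with $\bar x(0)$ fixed. Agent $j$ sends $\bar x_j(k)+v_j(k)$ to its neighbors, where the variables $v_j(k)\sim\mathcal N(0,\sigma_j^2)$ are independent over all $j$ and $k$. Agent $i$ updates by
\[
\bar x_i(k+1)=\bar x_i(k)+\gamma\sum_j w_{ij}\bigl(\bar x_j(k)+v_j(k)-\bar x_i(k)\bigr).
\]
At the network level this reads
\begin{equation}\label{eq:protocol}
\bar x(k+1)=P\bar x(k)+z(k),\qquad z(k)=\gamma\sum_{j=1}^N v_j(k)\,a_j .
\end{equation}
The agents are in formation when $\bar x(k)$ is a multiple of $\one$. The error, the aggregate error, and the steady-state error are
\[
e(k)=\Pi\bar x(k),\qquad \eagg(k)=\frac1N\,\E\|e(k)\|^2,\qquad e_{ss}=\limsup_{k\to\infty}\eagg(k).
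\]

Theorem~1 of~\cite{HH} asserts that if $\gamma\in(0,1/d_{\max})$ and $\sigma_i\ge\kappa(\delta_i,\epsilon_i)b_i$ for all $i$, then
\begin{equation}\label{eq:HH}
e_{ss}\le B:=\frac{\gamma(N-1)^2\max_i\kappa(\delta_i,\epsilon_i)^2b_i^2}{N\lambda_2(2-\gamma\lambda_2)}.
\end{equation}
The proof given there also uses the following conditions.
\begin{itemize}
\item[(A1)] $w_{ij}\le1$ for all $i,j$.
\item[(A2)] $\sigma_i=\kappa(\delta_i,\epsilon_i)b_i$ for all $i$.
\item[(A3)] $\rho=|1-\gamma\lambda_2|$.
\end{itemize}
Conditions (A1), in its strict form, and (A2) are invoked in the proof of the theorem itself. Condition (A3) is the step in~\cite[Lemma~8]{HH} that takes the second largest eigenvalue of $P^2$ to be $(1-\gamma\lambda_2)^2$. It is also implicit in~\cite[Lemma~4]{HH2}.

\begin{problem}\label{prob}
Let $\gamma\in(0,1/d_{\max})$.
\begin{itemize}
\item[i.] Give a direct proof of~\eqref{eq:HH} under (A1)--(A3).
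\item[ii.] Under (A1) and (A2) alone, find the largest $c$ such that $\gamma d_{\max}\le c$ implies~\eqref{eq:HH} on every graph.
\end{itemize}
\end{problem}

\begin{remark}\label{rem:needed}
None of the three conditions can simply be dropped. Multiplying all weights by $t$ and dividing $\gamma$ by $t$ leaves~\eqref{eq:protocol} unchanged but divides $B$ by $t^2$. Multiplying all $\sigma_i$ by $t$ leaves $B$ unchanged but multiplies $e_{ss}$ by $t^2$. Since $e_{ss}>0$, either change violates~\eqref{eq:HH} for large $t$. For (A3), see Theorem~\ref{thm:imp}.
\end{remark}

\section{Error of Differentially Private Formation Control}
This section solves Problem~\ref{prob}.i. We first bound the error for every admissible step size, and then read off~\eqref{eq:HH}.

\subsection{Formation Control as a Contraction}

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be connected and undirected with weights at most $1$, let $\gamma\in(0,1/d_{\max})$, and let $\sigma=\max_i\sigma_i$. Then the protocol~\eqref{eq:protocol} satisfies
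\[
e_{ss}\le\frac{\gamma^2N\sigma^2}{4(1-\rho^2)}.
\]
\end{theorem}

\begin{proof}
Applying $\Pi$ to~\eqref{eq:protocol} gives $e(k+1)=Pe(k)+\gamma\sum_j v_j(k)\Pi a_j$. The $v_j(k)$ have mean zero and are independent of each other and of $e(k)$, so
\begin{equation}\label{eq:energy}
\E\|e(k+1)\|^2=\E\|Pe(k)\|^2+\gamma^2\sum_{j=1}^N\sigma_j^2\|\Pi a_j\|^2 .
\end{equation}
Every entry of $a_j$ lies in $[0,1]$, so $\|\Pi a_j\|^2=\|\Pi(a_j-\frac12\one)\|^2\le\|a_j-\frac12\one\|^2\le N/4$. Dividing~\eqref{eq:energy} by $N$ and using~\eqref{eq:rho}, we get
\[
\eagg(k+1)\le\rho^2\eagg(k)+\frac{\gamma^2N\sigma^2}{4}.
\]
Thus $\eagg(k)\le\rho^{2k}\eagg(0)+\frac{\gamma^2N\sigma^2}{4(1-\rho^2)}$ for all $k$, and $\rho^{2k}\to0$.
\end{proof}

\subsection{Solving Problem 1.i}

\begin{corollary}[The Hawkins--Hale Bound]\label{cor:HH}
If $\gamma\in(0,1/d_{\max})$ and \textup{(A1)--(A3)} hold, then
\[
e_{ss}\le c_NB\le B,\qquad\text{where } c_N:=\frac{N^2}{4(N-1)^2}.
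\]
\end{corollary}

\begin{proof}
Substitute $1-\rho^2=\gamma\lambda_2(2-\gamma\lambda_2)$ and $\sigma=\max_i\kappa(\delta_i,\epsilon_i)b_i$ in Theorem~\ref{thm:main}, and note that $N\le2(N-1)$.
\end{proof}

This completes the proof of~\eqref{eq:HH}. Nothing that follows is needed for it.

\begin{remark}\label{rem:diag}
In~\cite[Lemma~3]{HH} the entries of $z(k)$ are treated as independent, with variances $s_i^2=\gamma^2\sum_jw_{ij}^2\sigma_j^2$. In the protocol~\eqref{eq:protocol}, agents with a common neighbor in fact receive correlated noise, and~\cite{HH2} accounts for this. Our proof also applies to the model with independent entries. The last term of~\eqref{eq:energy} becomes
\[
\E\|\Pi z(k)\|^2=\Bigl(1-\frac1N\Bigr)\sum_i s_i^2\le\gamma^2(N-1)^2\sigma^2,
\]
because (A1) gives $s_i^2\le\gamma^2(N-1)\sigma^2$. Hence $e_{ss}\le\frac{\gamma^2(N-1)^2\sigma^2}{N(1-\rho^2)}$, which equals $B$ under (A2) and (A3). So (A1)--(A3) imply~\eqref{eq:HH} under either reading of $z(k)$.
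\end{remark}

\section{Step Size Guidelines}
We turn to Problem~\ref{prob}.ii. The identity
\[
(1-\gamma\lambda_2)^2-(1-\gamma\lambda_N)^2=\gamma(\lambda_N-\lambda_2)\bigl(2-\gamma(\lambda_2+\lambda_N)\bigr)
\]
shows that (A3) holds if and only if $\gamma(\lambda_2+\lambda_N)\le2$ or $\lambda_2=\lambda_N$. Under (A1), the quadratic form in~\eqref{eq:form} is at most $\sum_{i<j}(x_i-x_j)^2\le N\|x\|^2$, so $\lambda_N\le N$. Thus (A3) holds whenever $\gamma\le1/N$, a range that contains the step sizes of all numerical examples in~\cite{HH}.

For larger steps, an oscillating mode can dominate the error. Jadbabaie and Olshevsky~\cite[Section~III]{JO} note that averaging without self-weights on a bipartite graph has infinite steady-state disagreement. The next result comes from approaching that case.

\begin{theorem}[Impossibility Result]\label{thm:imp}
Run~\eqref{eq:protocol} on the cycle on four nodes with unit weights and $\sigma_i=\kappa(\delta_i,\epsilon_i)b_i=\sigma$ for all $i$. Let $c=\gamma d_{\max}\in(0,1)$. Then
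\[
e_{ss}=\frac{\gamma\sigma^2}{8(1-c)}\qquad\text{and}\qquad B=\frac{9\gamma\sigma^2}{8(2-c)}.
\]
In particular, \eqref{eq:HH} fails exactly when $c>7/8$.
\end{theorem}

\begin{proof}
Here $c=2\gamma$ and the eigenvalues of $L$ are $0,2,2,4$, which gives the value of $B$. The initial state contributes only the deterministic term $P^ke(0)\to0$ to $e(k)$, so we may take $e(0)=0$. Let $u=\frac12(1,-1,1,-1)^T$. Then $\Pi a_j=\pm u$ for every $j$ and $Pu=(1-2c)u$, so $e(k)$ is always a multiple of $u$. Now~\eqref{eq:energy} reads
\[
\eagg(k+1)=(1-2c)^2\eagg(k)+\gamma^2\sigma^2,
\]
and hence $e_{ss}=\frac{\gamma^2\sigma^2}{4c(1-c)}=\frac{\gamma\sigma^2}{8(1-c)}$. Finally, $2-c>9(1-c)$ if and only if $c>7/8$.
\end{proof}

\begin{remark}
For $c\ge2/3$ we have $\rho=|1-2c|$, so this example attains equality in Theorem~\ref{thm:main}. By the scaling in Remark~\ref{rem:needed}, the failure of~\eqref{eq:HH} persists for weights slightly below $1$. The bound also fails for $c$ near $1$ in the model of Remark~\ref{rem:diag}. There $u^Tz(k)$ has variance $2\gamma^2\sigma^2$, so the component of the error along $u$ alone contributes $\frac{\gamma\sigma^2}{16(1-c)}$ to $e_{ss}$.
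\end{remark}

No graph violates~\eqref{eq:HH} at a smaller value of $\gamma d_{\max}$, because the factor $c_N$ gained in Corollary~\ref{cor:HH} absorbs the effect of the oscillating mode.

\begin{theorem}\label{thm:78}
If \textup{(A1)} and \textup{(A2)} hold and $0<\gamma d_{\max}\le7/8$, then the protocol~\eqref{eq:protocol} satisfies $e_{ss}\le B$.
\end{theorem}

\begin{proof}
Put $\alpha=\gamma\lambda_2$, $\beta=\gamma\lambda_N$, and $g(t)=1-(1-t)^2$. By Corollary~\ref{cor:HH} we may assume that (A3) fails. Then $N\ge3$ and $\alpha+\beta>2$, so $1<\beta\le2\gamma d_{\max}\le7/4$. Also $1-\rho^2=g(\beta)$, and Theorem~\ref{thm:main} reads $e_{ss}\le c_NB\,g(\alpha)/g(\beta)$. It therefore suffices to show that
\[
g(\beta)\ge c_N\,g(\alpha).
\]
We use that $g\le1$ and that $g$ decreases on $[1,2]$.

If $N\ge5$, then $g(\beta)\ge\frac7{16}>\frac{25}{64}\ge c_N$.

Let $N=4$, so that $c_N=\frac49$. If $\beta\le\frac32$, then $g(\beta)\ge\frac34>c_N$. Otherwise, $2\alpha+\beta\le\gamma\operatorname{tr}L\le\frac72$ gives $2(1-\alpha)\ge\beta-\frac32>0$, and so
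\[
9g(\beta)-4g(\alpha)\ge9g(\beta)-4+\bigl(\beta-\tfrac32\bigr)^2=\bigl(\tfrac74-\beta\bigr)(8\beta-1)\ge0 .
\]

Let $N=3$, and write $\gamma L=\alpha\Pi+(\beta-\alpha)uu^T$, where $u\perp\one$ is a unit eigenvector for $\lambda_3$. Two entries $u_j,u_l$ have a nonnegative product, so the remaining entry satisfies $u_i^2=(u_j+u_l)^2\ge1-u_i^2$, that is, $u_i^2\ge\frac12$. The $i$th diagonal entry of $\gamma L$ then gives
\[
\frac78\ge\gamma d_i\ge\frac{2\alpha}3+\frac{\beta-\alpha}2=\frac{\alpha+\beta}6+\frac\beta3>\frac{1+\beta}3 .
\]
Hence $\beta<\frac{13}8$ and $g(\beta)>\frac{39}{64}>\frac9{16}=c_N$.
\end{proof}

\section{Conclusions}
Under the three conditions used in its original proof, the error bound of Hawkins and Hale follows from a one-step estimate of the mean-square error. For weights at most one, the same estimate bounds the error for every $\gamma<1/d_{\max}$ once the largest Laplacian eigenvalue is taken into account. With such weights and minimum noise, the original bound holds on every connected graph when $\gamma d_{\max}\le7/8$, and no larger constant has this property.

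\end{document}
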